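# Dimension Independent Private Risk Bounds for All Convex Losses at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private risk minimization in generalized linear models. Jain & Thakurta (2014) proved that a single such problem, with its loss fixed in advance, can be solved with excess risk independent of the dimension $p$. The optimal rate for one problem is now known to be $1/\sqrt{n\epsilon}$, up to logarithmic factors. We take up the next question: *Can one private computation attain this rate for a very large number of problems simultaneously, still with no dependence on $p$?*

We show that it can. Given $M$ convex Lipschitz losses on $K$ labels, each with its own feature map, our polynomial time $(\epsilon,\delta)$-private algorithm returns predictors whose largest excess population risk is
$$O\left(\frac{\sqrt{\ln (eM)}\,\big(\ln K\,\ln(e/\delta)\big)^{1/4}}{\sqrt{n\epsilon}}\right).$$
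Earlier bounds grow polynomially in $M$ or in $p$. For large $M$ and $K$, our bound is optimal apart from the factor involving $\delta$. The predictors are nonlinear, and we prove that this is necessary.

We then dispense with the list of losses. For binary labels, or any fixed finite label set, one private release yields a predictor for *every* convex Lipschitz loss and *every* norm bound. The price is a factor $O(\sqrt{\ln n})$ over the rate for a single loss.

## 1. Introduction

A sensitive data set is rarely used to fit only one model. Analysts try several losses, misclassification costs and feature representations, and the right choice may become clear only after the data are no longer available. Under differential privacy (Dwork et al., 2006), every fit uses part of a common budget.

The cost of a single generalized linear model (GLM) is well understood. Suppose the loss is convex and $L$-Lipschitz, the features have $L_2$-norm at most $R$, and the comparator has $L_2$-norm at most $B$. Theorem 1 of Jain & Thakurta (2014) gives excess risk $O\big(LRB\sqrt{\ln(1/\delta)+\epsilon}/(\epsilon\sqrt n)\big)$ in every dimension. Arora et al. (2022) sharpened this to $\tilde O(LRB/\sqrt{n\epsilon})$ for $\epsilon\le1$ and proved a matching lower bound.

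These theorems have the form "for every loss there is a private algorithm". We exchange the quantifiers and show that there is one private algorithm for every loss, with nearly the same risk bound.

The table compares guarantees for $M$ tasks with binary labels and $L=R=B=1$. It omits factors involving $\delta$, and the first three rows also omit other logarithms.

| Method | Excess risk |
|---|---|
| Jain & Thakurta (2014), once per task | $\sqrt M/(\epsilon\sqrt n)$ |
| Arora et al. (2022), once per task | $M^{1/4}/\sqrt{n\epsilon}$ |
| Ullman (2015), empirical risk | $p^{1/6}/(n\epsilon)^{1/3}+p^{1/4}\sqrt{\ln M/(n\epsilon)}$ |
| **Theorem 3** | $\sqrt{\ln (eM)/(n\epsilon)}$ |
| **Theorem 4**, all losses on one feature map | $\sqrt{\ln (en)/(n\epsilon)}$ |

Our algorithm releases forecasts of the label given the features, and an analyst turns these into predictions for the loss of interest. The distribution of the features is never estimated, so we do not pay for its dimension. Both features and labels are protected.

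**Contributions:**

1. We give a one-pass private algorithm whose forecasts pass $M$ vector-valued tests on the population. Its error is logarithmic in $M$ and $K$ and independent of the dimension (Theorems 1 and 2).

2. We solve $M$ GLM problems simultaneously at the rate stated in the abstract (Theorem 3). Among dimension independent bounds, this improves the dependence on $M$ exponentially. The case $M=1$ recovers the risk bound of Jain & Thakurta (2014) for $\epsilon\le1$ and $\delta\le1/n$.

3. For a fixed finite label set, we give a polynomial time release that serves all convex Lipschitz losses (Theorem 4). It is computed without knowledge of the loss, $L$ or $B$.

4. We prove that linear predictors cannot avoid the factor $M^{1/4}$. We also show that the joint dependence of Theorem 3 on $n,\epsilon,M,K$ is optimal when $M$ and $K$ are large (Theorem 5).

## 2. Related Works

Dimension independent bounds for one GLM begin with Jain & Thakurta (2014). Song et al. (2021) obtained bounds in terms of the rank of the design, and Arora et al. (2022) determined the optimal rate. We rely on the central observation of Jain & Thakurta, that Gaussian noise seen only through its inner product with a bounded vector has an effect independent of $p$.

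The closest earlier work is Ullman (2015). He combined their algorithm with private multiplicative weights (Hardt & Rothblum, 2010) to solve $M$ GLM problems to empirical accuracy $\alpha$ from
$$\tilde O\big(\epsilon^{-1}\sqrt{\ln|\mathcal U|}\,\max\{\alpha^{-3},\alpha^{-2}\ln M\}\big)$$
records. Here $\mathcal U$ is the universe of whole records, so $\ln|\mathcal U|=\Omega(p)$ for a discretized ball. His algorithm allows tasks to arrive adaptively and returns linear predictors. Ghazi et al. (2024) solve many convex empirical risk problems with only a polylogarithmic dependence on the size of the sensitive domain. When that domain is the label set, their features are public. We obtain a rate of the same form for GLMs with private features, and for population risk.

Outside privacy, a predictor that serves many losses is called an *omnipredictor* (Gopalan et al., 2022), a notion built on multicalibration (Hébert-Johnson et al., 2018). We borrow three ideas from that literature:

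- Convexity converts calibration conditions into risk bounds (Gopalan et al., 2022).
- Families of losses can be reduced to threshold tests (Kleinberg et al., 2023; Okoroafor et al., 2025).
- Calibration can be achieved by playing two online learners against each other on fresh samples (Haghtalab et al., 2023).

Obtaining privacy by sampling from a player's exponential weights is also known. See Hsu et al. (2013), Gaboardi et al. (2014), and Section 5.2 of Jain & Thakurta (2014). Our contribution is a private form of this game that loses nothing in the dimension or in generalization. We know of no earlier private omnipredictor with a dimension independent $\tilde O(1/\sqrt{n\epsilon})$ rate.

Our lower bounds use the fingerprinting method (Bun et al., 2014; Dwork et al., 2015). Theorem 5(c) adapts the lower bounds for counting queries of Bun et al. (2014) and Lyu & Talwar (2025).

## 3. Background and Problem Formulation

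**Tasks and Excess Risk:** The data set consists of $n$ i.i.d. records $(x_i,y_i)$ from a distribution $Dist$ on $\mathcal X\times\mathcal Y$. The space $\mathcal X$ is arbitrary and $|\mathcal Y|=K\ge2$. Real labels are treated in Section 5.

A *task* is a pair $(\phi,\ell)$. The feature map $\phi:\mathcal X\to\mathbb R^p$ satisfies $\|\phi(x)\|\le R$, and the loss $\ell:\mathbb R\times\mathcal Y\to\mathbb R$ is convex and $L$-Lipschitz in its first argument. The excess risk of a predictor $h:\mathcal X\to\mathbb R$ is
$$\mathrm{Exc}_{\phi,\ell}(h)=\sup_{\|\theta\|\le B}\ \mathbb E_{(x,y)\sim Dist}\big[\ell(h(x);y)-\ell(\langle\theta,\phi(x)\rangle;y)\big].$$
The setting of Jain & Thakurta (2014) has $\phi(x)=x$ and $B=\|\theta^*\|$. Replacing $\phi$ by $\phi/R$ and $\ell(u;y)$ by $\ell(RBu;y)/(LRB)$ reduces to $L=R=B=1$. We assume this in all proofs.

**Differential Privacy:** Two data sets are neighbors if they differ in one record.

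**Definition 1.** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(\mathcal D)\in O]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in O]+\delta$ for all neighbors $\mathcal D,\mathcal D'$ and events $O$. It is $\rho$-zCDP if, for all neighbors and all $\lambda>1$, the Rényi divergence of order $\lambda$ between $\mathcal A(\mathcal D)$ and $\mathcal A(\mathcal D')$ is at most $\rho\lambda$.*

We use four facts from Bun & Steinke (2016).

- An $(\epsilon_0,0)$-private algorithm is $(\epsilon_0^2/2)$-zCDP.
- Adding $\mathcal N(0,\mathbb I)$ to a vector of $L_2$-sensitivity $\zeta$ is $(\zeta^2/2)$-zCDP.
- The parameters $\rho$ add under adaptive composition.
- A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-private.

**Assumptions and notation:** Throughout, $0<\epsilon\le1$ and $0<\delta<1$. Unmarked norms are Euclidean and all maps are measurable. We write $\Delta$ for the probability simplex on $\mathcal Y$ and $e_y$ for its vertices. Our rate is
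$$\mathcal E(M)=\sqrt{\frac{\ln(eM)\,\sqrt{\ln K\,\ln(e/\delta)}}{n\epsilon}}.$$
It always satisfies $\mathcal E(M)\ge0.9/\sqrt n$.

## 4. Private Forecasting with No Dependence on Dimensions

A *forecaster* is a map $P:\mathcal X\to\Delta$. A *test* is a vector-valued map $g$ on $\Delta\times\mathcal X\times\mathcal Y$ such that
$$\|g(Q,x,y)\|\le1\qquad\text{and}\qquad\sum_{y'}Q(y')\,g(Q,x,y')=0\qquad\text{for all }Q,x,y.\tag{1}$$
Thus a test has mean zero when the label is drawn from the forecast. For forecasters $P_1,\dots,P_T$, put
$$\bar g(P)=\mathbb E_{(x,y)\sim Dist}\,g(P(x),x,y),\qquad \mathrm{Bias}(g)=\Big\|\frac1T\sum_{t=1}^T\bar g(P_t)\Big\|.$$
Given tests $g_1,\dots,g_M$, our goal in this section is to make all their biases small.

### 4.1. The Algorithm

The algorithm keeps a secret state $S=(S_1,\dots,S_M)$, with one vector for each test. Define
$$\varphi(v)=\sqrt{1+\|v\|^2},\qquad \Phi(S)=\ln\sum_{j=1}^Me^{\varphi(S_j)},\qquad \pi_j(S)=e^{\varphi(S_j)-\Phi(S)}.$$
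The function $\varphi$ satisfies $\|\nabla\varphi\|\le1$ and $0\preceq\nabla^2\varphi\preceq\mathbb I$. The $j$-th block of $\nabla\Phi(S)$ is $\pi_j(S)\nabla\varphi(S_j)$. The parameters are
$$\rho=\frac{\epsilon^2}{4\ln(e/\delta)},\quad \beta=\sqrt2\,\mathcal E(M),\quad T=\Big\lceil\frac{\ln K}{\beta^2}\Big\rceil,\quad \eta=\sqrt{\frac{\ln K}{T}},\quad\gamma=\sqrt{\frac{\rho}{10T}}.$$

The algorithm reads $n$ records and publishes $T$ messages, and either number may be the larger. To interleave the two activities, we divide time into *ticks* $s=1,\dots,nT$. Tick $s$ belongs to record $i(s)=\lceil s/T\rceil$ and to round $t(s)=\lceil s/n\rceil$.

Start with $S^1=0$ and with $P_1(x)$ uniform for all $x$. Go through the ticks in order, performing the following steps.

**Read.** At the last tick of record $i$, set for every $j$
$$S_j^{i+1}=S_j^i+\frac\gamma T\sum_{s:\,i(s)=i}g_j\big(P_{t(s)}(x_i),x_i,y_i\big).\tag{2}$$

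**Publish.** At the last tick of round $t$, choose a uniformly random tick $s_t$ of that round and let $S=S^{i(s_t)}$. Publish
$$J_t\sim\pi(S),\qquad \xi_t=\nabla\varphi(S_{J_t})+b_t,\quad\text{where } b_t\sim\mathcal N(0,\mathbb I).\tag{3}$$
Define the next forecaster by
$$P_{t+1}(y\mid x)=\frac{P_t(y\mid x)\exp\big(\eta\langle\xi_t,g_{J_t}(P_t(x),x,y)\rangle\big)}{Z_t(x)},\tag{4}$$
where $Z_t(x)$ is the normalizing constant.

The output is the list of messages $(J_t,\xi_t)$. Anyone holding it can evaluate $P_1(x),\dots,P_T(x)$ at a new point with $O(TK)$ test evaluations. We have $T\le1+n\sqrt{\ln K}$, and at most $n+T$ distinct pairs $(i(s),t(s))$ occur. Training therefore takes $O(nTK+(n+T)M)$ test evaluations and vector operations.

### 4.2. Privacy and Utility

**Theorem 1** (Privacy guarantee)**.** *The algorithm is $(\epsilon,\delta)$-differentially private.*

**Theorem 2** (Utility guarantee)**.** *For every distribution $Dist$ and all tests $g_1,\dots,g_M$, of any dimensions,*
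$$\mathbb E\max_j\mathrm{Bias}(g_j)\le25\,\mathcal E(M).$$

**Proof Idea:** The messages point toward tests that the forecasts are failing. If they do so successfully, update (4) raises the log-probability of the true label. That quantity starts at $-\ln K$ and never exceeds zero, so the messages cannot succeed for long. The noise enters (4) only through inner products with vectors of norm at most one, so unit variance per coordinate is affordable. Finally, each record is tested against forecasters computed before it was read, which gives a guarantee on the population.

Both proofs use the following fact. It holds because $S^{i(s)}$ and $P_{t(s)}$ are computed before tick $s$.

> $(\star)$ The pair $(S^{i(s)},P_{t(s)})$ is a function of the records before $i(s)$ and the random coins of the rounds before $t(s)$.

*Proof of Theorem 1.* The ticks $s_t$ are independent of the data, so we may fix them. Fix also the first $t-1$ messages, which determine $P_1,\dots,P_t$. By (2), each block of the state used in round $t$ is then a sum of vectors of norm at most $\gamma$, each depending on a different single record. Changing one record moves each block by at most $2\gamma$.

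Since $\varphi$ is $1$-Lipschitz, each $\pi_j$ changes by a factor of at most $e^{4\gamma}$. Publishing $J_t$ is therefore $8\gamma^2$-zCDP. Given $J_t$, the vector $\nabla\varphi(S_{J_t})$ has sensitivity at most $2\gamma$, so publishing $\xi_t$ is $2\gamma^2$-zCDP. The total over all rounds is $10\gamma^2T=\rho$.

With $l=\ln(1/\delta)$ we have $\sqrt\rho=\epsilon/(2\sqrt{l+1})\le\sqrt{l+\epsilon}-\sqrt l$. Hence $\rho+2\sqrt{\rho l}\le\epsilon$. □

*Proof of Theorem 2.* Write $\Lambda=\ln(eM)=\Phi(0)$, and let $g$ and $\bar g$ denote the concatenations of the $g_j$ and $\bar g_j$. Note that $\Phi(S)\ge\max_j\|S_j\|$.

Suppose every block of $W$ has norm at most $\gamma$. The second derivative of $\Phi$ in direction $W$, at any point $S$, is
$$\sum_j\pi_j\,W_j^\top\nabla^2\varphi(S_j)W_j+\mathrm{Var}_{j\sim\pi}\langle\nabla\varphi(S_j),W_j\rangle\le2\gamma^2.$$
Consequently
$$\Phi(S+W)\le\Phi(S)+\langle\nabla\Phi(S),W\rangle+\gamma^2.\tag{5}$$
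The argument centers on the quantity
$$V=\frac1{nT}\sum_{s=1}^{nT}\mathbb E\big\langle\nabla\Phi(S^{i(s)}),\,\bar g(P_{t(s)})\big\rangle .$$

*Step 1: $V$ is small.* Fix a point $(x,y)$. Iterating (4) gives
$$0\ge\ln P_{T+1}(y\mid x)=-\ln K+\eta\sum_t\langle\xi_t,g_{J_t}(P_t(x),x,y)\rangle-\sum_t\ln Z_t(x).\tag{6}$$
Condition on the data and on all randomness preceding $b_t$, and put $w=\xi_t-b_t$, so that $\|w\|\le1$. The Gaussian moment generating function gives
$$\mathbb E_{b_t}Z_t(x)\le e^{\eta^2/2}\sum_{y'}P_t(y'\mid x)\exp\big(\eta\langle w,g_{J_t}(P_t(x),x,y')\rangle\big)\le e^{\eta^2}.$$
The last step is Hoeffding's lemma. It applies because, by (1), the inner product lies in $[-1,1]$ and has mean zero under $P_t(x)$. Jensen's inequality now gives $\mathbb E\ln Z_t(x)\le\eta^2$.

Take expectations in (6) and integrate over $(x,y)\sim Dist$. This yields
$$\frac1T\sum_t\mathbb E\langle\xi_t,\bar g_{J_t}(P_t)\rangle\le\frac{\ln K}{\eta T}+\eta=2\eta .$$
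By $(\star)$, conditioning on the data and the coins of earlier rounds fixes $P_t$ and every $S^{i(s)}$ with $t(s)=t$. By (3), the conditional mean of $\langle\xi_t,\bar g_{J_t}(P_t)\rangle$ is then
$$\frac1n\sum_{s:\,t(s)=t}\langle\nabla\Phi(S^{i(s)}),\bar g(P_t)\rangle.$$
Averaging over $t$ proves $V\le2\eta$.

*Step 2: the state stays small.* Apply (5) to each update (2) and sum over $i$:
$$\Phi(S^{n+1})\le\Lambda+n\gamma^2+\frac\gamma T\sum_s\big\langle\nabla\Phi(S^{i(s)}),\,g(P_{t(s)}(x_{i(s)}),x_{i(s)},y_{i(s)})\big\rangle .$$
By $(\star)$, record $i(s)$ is independent of $(S^{i(s)},P_{t(s)})$. The last term therefore has expectation $\gamma nV$, and
$$\mathbb E\max_j\|S_j^{n+1}\|\le\Lambda+n\gamma^2+2\gamma n\eta.\tag{7}$$

*Step 3: from the sample to the population.* Let
$$W^i=\frac\gamma{2T}\sum_{s:\,i(s)=i}\Big[\bar g(P_{t(s)})-g\big(P_{t(s)}(x_i),x_i,y_i\big)\Big],\qquad U=\sum_{i=1}^nW^i.$$
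Every block of $W^i$ has norm at most $\gamma$. By $(\star)$, the $W^i$ are martingale differences for the filtration generated by all coins and the first $i$ records. When we apply (5) to their partial sums, the linear terms have mean zero. Hence
$$\mathbb E\max_j\|U_j\|\le\Lambda+n\gamma^2.\tag{8}$$
Each round contains $n$ ticks, so $S^{n+1}+2U=\frac{\gamma n}T\sum_t\bar g(P_t)$. Combining (7) and (8),
$$\mathbb E\max_j\mathrm{Bias}(g_j)\le\frac{3\Lambda}{\gamma n}+3\gamma+2\eta.\tag{9}$$

*Step 4: the parameters.* Biases never exceed one, so we may assume $\beta<1$. Then $T\le2\ln K/\beta^2$. Since $\beta^2=\Lambda\sqrt{\ln K}/(n\sqrt\rho)$ and $\rho\le1/4$, we have
$$\frac\Lambda{\gamma n}=\beta^2\sqrt{\frac{10T}{\ln K}}\le\sqrt{20}\,\beta,\qquad\eta\le\beta,\qquad\gamma=\eta\sqrt{\frac{\rho}{10\ln K}}\le\frac\beta5 .$$
Thus (9) is at most $17\beta\le25\,\mathcal E(M)$. □

## 5. Private Risk Minimization for Many Losses

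We first explain how an analyst converts forecasts into predictions. This step does not use the data. Let $m=\lceil\sqrt n\rceil$ and $\Gamma=\{-1,-1+\frac2m,\dots,1\}$.

Fix a normalized loss $\ell$. For each label $y$, interpolate $\ell(\cdot;y)$ linearly on the grid $\{-1,-1+\frac1m,\dots,1\}$. Round each slope to the nearest element of $\Gamma$, breaking ties upward. The rounded slopes are nondecreasing. They are therefore the slopes on $[-1,1]$ of a function
$$\tilde\ell(u;y)=\frac1m\sum_{v\in\mathcal K_y}|u-v|,$$
where $\mathcal K_y$ is a multiset of $m$ grid points, called the *knots* of $y$. Interpolation and rounding each cost at most $1/m$, up to an additive constant. So there are constants $c_y$ with
$$|\ell(u;y)-\tilde\ell(u;y)-c_y|\le2/m\qquad\text{for }|u|\le1.\tag{10}$$

Sort all $N=mK$ knots as $v_1\le\dots\le v_N$. Let $I_y\subseteq\{1,\dots,N\}$ be the positions of the knots of $y$. Define vectors $a_0,\dots,a_N\in\Gamma^{\mathcal Y}$ by
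$$a_r(y)=-1+\frac2m\,\big|\{k\in I_y:k\le r\}\big|.$$
They increase from $a_0=-\mathbf 1$ to $a_N=\mathbf 1$, one coordinate at a time. For $Q\in\Delta$, let $r(Q)\ge1$ be the least $r$ with $\langle Q,a_r\rangle\ge0$. Put
$$v_\ell(Q)=v_{r(Q)},\qquad a_\ell(Q)=a_{r(Q)}.$$
Thus $v_\ell(Q)$ is a weighted median of the knots. The analyst uses the deterministic predictor
$$\textbf{Prediction rule: }\quad h_\ell(x)=\frac1T\sum_{t=1}^Tv_\ell(P_t(x)).\tag{11}$$

For any maps $a:\Delta\to[-1,1]^{\mathcal Y}$ and $v:\Delta\to[-1,1]$, define
$$g[\phi,a,v](Q,x,y)=\frac{\langle e_y-Q,\,a(Q)\rangle}{2\sqrt2}\,\big(\phi(x),v(Q)\big)\in\mathbb R^{p+1}.\tag{12}$$
This satisfies (1), so it is a test.

**Lemma 1.** *For any forecasters $P_1,\dots,P_T$ and any normalized task $(\phi,\ell)$,*
$$\mathrm{Exc}_{\phi,\ell}(h_\ell)\le4\,\mathrm{Bias}\big(g[\phi,a_\ell,v_\ell]\big)+8/m.$$

*Proof.* At the point $v_r$, the function $|\cdot-v_k|$ has subgradient $+1$ if $k\le r$ and $-1$ if $k>r$. Hence $a_r(y)$ is a subgradient of $\tilde\ell(\cdot;y)$ at $v_r$. By minimality of $r(Q)$, we also have $0\le\langle Q,a_\ell(Q)\rangle\le2/m$. For $|u|\le1$, these facts and (10) give
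$$\begin{aligned}\ell(v_\ell(Q);y)-\ell(u;y)&\le\langle e_y,a_\ell(Q)\rangle\,(v_\ell(Q)-u)+4/m\\&\le\langle e_y-Q,a_\ell(Q)\rangle\,(v_\ell(Q)-u)+8/m.\end{aligned}\tag{13}$$
Take $u=\langle\theta,\phi(x)\rangle$ with $\|\theta\|\le1$. The first term on the last line is then the inner product of $g[\phi,a_\ell,v_\ell](Q,x,y)$ with $2\sqrt2\,(-\theta,1)$, a vector of norm at most $4$.

Set $Q=P_t(x)$, and average over $t$ and $(x,y)\sim Dist$. Convexity gives $\ell(h_\ell(x);y)\le\frac1T\sum_t\ell(v_\ell(P_t(x));y)$, and Cauchy–Schwarz finishes the proof. □

### 5.1. A List of Tasks

**Theorem 3.** *For any tasks $(\phi_1,\ell_1),\dots,(\phi_M,\ell_M)$, there is an $(\epsilon,\delta)$-differentially private algorithm that outputs predictors $h_1,\dots,h_M$ such that, for every $Dist$,*
$$\mathbb E\Big[\max_j\ \mathrm{Exc}_{\phi_j,\ell_j}(h_j)\Big]_+\le110\,LRB\,\sqrt{\frac{\ln(eM)\sqrt{\ln K\,\ln(e/\delta)}}{n\epsilon}}.$$
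*Given the ability to evaluate the $\phi_j$ and $\ell_j$, training and prediction take time polynomial in $n,p,M,K$.*

The expectation is of the positive part. By Markov's inequality, three times this bound holds for all tasks simultaneously with probability at least $2/3$.

*Proof of Theorem 3.* Run the algorithm of Section 4 with the tests $g[\phi_j,a_{\ell_j},v_{\ell_j}]$, and let $h_j=h_{\ell_j}$. Privacy is Theorem 1. By Lemma 1 and Theorem 2, the left side is at most $100\,\mathcal E(M)+8/m\le110\,\mathcal E(M)$. □

**Remark (real labels):** If $y\in[0,1]$ and the normalized losses are also $1$-Lipschitz in $y$, round the labels to $K=n+1$ equally spaced values. This changes each excess risk by $O(1/n)$.

For a single task, no assumption on the labels is needed. Independently for each record, replace $y$ by a uniformly random knot $v\in\mathcal K_y$, and use the loss $|u-v|$. This preserves privacy and leaves $K=2m+1$ labels. By (10), it changes the excess risk by at most $4/m$. Theorem 3 then gives
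$$O\Big(LRB\,\big(\ln(en)\ln(e/\delta)\big)^{1/4}\big/\sqrt{n\epsilon}\Big).$$
For $\delta\le1/n$, this implies the risk bound in Theorem 1 of Jain & Thakurta (2014).

### 5.2. All Convex Lipschitz Losses

Applying Theorem 3 to a net of all losses would spoil the rate, because the logarithm of the size of an $\alpha$-net grows as a power of $1/\alpha$. We use instead the fact that bias is a convex function of the test.

**Theorem 4.** *Fix feature maps $\phi_1,\dots,\phi_M$ with norms bounded by $R$. There is an $(\epsilon,\delta)$-differentially private algorithm whose output determines a predictor $h_{\ell,B}$ for every convex Lipschitz loss $\ell$ and every $B>0$, with the following guarantee. For every $Dist$ there is a random variable $\Xi\ge0$ with*
$$\mathbb E\,\Xi=O\left(\sqrt{\frac{\big(\ln M+K^2\ln(en)\big)\sqrt{\ln K\,\ln(e/\delta)}}{n\epsilon}}\right)$$
*such that, simultaneously for all $L,B>0$, all convex $L$-Lipschitz $\ell$, all $j$ and all $\|\theta\|\le B$,*
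$$\mathbb E_{(x,y)\sim Dist}\big[\ell(h_{\ell,B}(x);y)-\ell(\langle\theta,\phi_j(x)\rangle;y)\big]\le LRB\cdot\Xi .$$
*For fixed $K$, training and prediction take time polynomial in $n,p,M$.*

The guarantee is uniform, so the loss and the norm bound may be chosen after inspecting the release.

*Proof of Theorem 4.* For $c\in\Gamma^{\mathcal Y}$, define $\sigma_c(Q)=+1$ if $\langle Q,c\rangle<0$, and $\sigma_c(Q)=-1$ otherwise. Let $\mathcal G$ consist of the tests $g[\phi_j,a,v]$ in which $v$ and each of the $K$ coordinates of $a$ is a function of the form $\sigma_c$. Then
$$|\mathcal G|\le M'=M(m+1)^{K(K+1)}.$$
The family $\mathcal G$ does not depend on $\ell$, $L$ or $B$. Run the algorithm of Section 4 on $\mathcal G$, and put
$$\Xi=4\max_{g\in\mathcal G}\mathrm{Bias}(g)+8/m.$$
Theorems 1 and 2 give privacy and $\mathbb E\,\Xi\le110\,\mathcal E(M')$.

Given $\ell$ and $B$, normalize the loss and let $h_{\ell,B}$ be $RB$ times the predictor (11). By Lemma 1, it suffices to show that $g[\phi_j,a_\ell,v_\ell]$ lies in the convex hull of $\mathcal G$.

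The sequence $\langle Q,a_r\rangle$ is nondecreasing in $r$. Hence, for $1\le k\le N+1$, the value $\sigma_{a_{k-1}}(Q)$ is $+1$ if $k\le r(Q)$ and $-1$ otherwise. With $v_0=-1$ and $v_{N+1}=1$, it follows that
$$a_\ell(Q)(y)=\sum_{k\in I_y}\frac1m\,\sigma_{a_{k-1}}(Q),\qquad v_\ell(Q)=\sum_{k=1}^{N+1}\frac{v_k-v_{k-1}}2\,\sigma_{a_{k-1}}(Q).$$
These are $K+1$ convex combinations whose weights do not depend on $Q$. Draw one term from each, independently, to obtain random maps $a$ and $v$. Then $g[\phi_j,a,v]\in\mathcal G$. Expression (12) is linear in $a$ and affine in $v$, so independence gives $\mathbb E\,g[\phi_j,a,v]=g[\phi_j,a_\ell,v_\ell]$. □

**Remark (unknown link):** For $y\in[0,1]$, replacing $y$ by a Bernoulli$(y)$ label preserves the risk of every loss that is affine in $y$. The case $K=2$ therefore covers all losses $\omega(u)-uy$ with $\omega$ convex and Lipschitz.

**Remark (the simplex):** The predictor in Theorem 4 does not depend on $j$, and the right side of (13) is affine in $u$. The guarantee therefore extends to convex combinations of comparators from different feature maps. For binary labels and $\|x\|_\infty\le1$, take the $p$ coordinates as feature maps. One release then competes with the whole $L_1$-ball, for all convex $1$-Lipschitz losses, at rate $O\big(\ln^{1/4}(e/\delta)\sqrt{\ln(epn)/(n\epsilon)}\big)$.

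## 6. Lower Bounds

**Theorem 5.** *Let $\delta\le1/n$ and $L=R=B=1$. In each case below there is a list of at most $M$ tasks, on at most $K$ labels and in a suitable dimension, such that every $(\epsilon,\delta)$-differentially private algorithm satisfies*
$$\mathbb E\max_j\mathrm{Exc}_{\phi_j,\ell_j}(h_j)=\Omega(\min\{1,\alpha\})$$
*for some distribution.*

- *(a) If $K=2$ and each $h_j$ must have the form $\langle\theta_j,\phi_j(\cdot)\rangle$, with $\theta_j$ of any norm, then $\alpha=M^{1/4}/\sqrt{n\epsilon}$.*
- *(b) For arbitrary predictors and any $M,K$, one may take $\alpha=\min\{M,\ln K\}^{1/4}/\sqrt{n\epsilon}$.*
- *(c) For arbitrary predictors and $M,K\ge(200n)^{14}$, one may take $\alpha=\sqrt{\ln M\sqrt{\ln K}/(n\epsilon)}$.*

By part (a), no method that returns linear predictors can match Theorem 3. This includes output and objective perturbation. Part (c) matches Theorem 3 up to the factor $\ln^{1/4}(e/\delta)$. Its tasks share one feature map, so letting $M$ grow also shows that the dependence on $K$ in Theorem 4 cannot be made polylogarithmic. The proof is in Appendix A.

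## 7. Discussion

For a single task we do not improve on Arora et al. (2022), whose rate is already optimal and whose predictor is linear. The improvement is that nearly the same rate holds for many tasks, or for all losses, within one privacy budget.

Some gaps remain. We do not know whether the factor $\sqrt{\ln n}$ in Theorem 4 is necessary, or what the right power of $K$ is there. The lower bound involving $\ln M$ uses a large label set, so the privacy cost might depend on $M$ more mildly for binary labels.

Our feature maps must be listed in advance, and it would be useful to let them arrive adaptively. It is also open whether the rate $\tilde O(1/\sqrt{n\epsilon})$ is attainable for real labels and all convex Lipschitz functions of the residual $u-y$ simultaneously.

## A. Proof of Theorem 5

All three parts use the same random distribution. Draw $\mu$ uniformly from $[-1,1]^{k\times d}$. A record is a pair $(i,z)$, where $i$ is uniform on $\{1,\dots,k\}$. Given $i$, the vector $z\in\{\pm1\}^d$ has independent coordinates with means $\mu_{i1},\dots,\mu_{id}$. Put
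$$k_0=100\max\{1,\ n\epsilon/\sqrt d\}\le100n.$$

**Lemma 2.** *Let $k\ge k_0$ and $\delta\le1/n$. If $\hat\mu\in[-1,1]^{k\times d}$ is computed from $n$ such records with $(\epsilon,\delta)$-differential privacy, then $\mathbb E\langle\hat\mu,\mu\rangle\le0.03\,kd$.*

*Proof.* For the $r$-th record $(i_r,z_r)$, let $A_r=\sum_l\hat\mu_{i_rl}(z_{rl}-\mu_{i_rl})$. Differentiating the likelihood gives
$$\mathbb E\Big[\hat\mu_{il}\sum_{r:\,i_r=i}(z_{rl}-\mu_{il})\ \Big|\ \mu\Big]=(1-\mu_{il}^2)\,\frac{\partial}{\partial\mu_{il}}\mathbb E[\hat\mu_{il}\mid\mu].$$
Integrating by parts and summing over $i,l$, we obtain $\sum_r\mathbb EA_r=2\,\mathbb E\langle\hat\mu,\mu\rangle$.

Define $A_r'$ in the same way as $A_r$, but with $\hat\mu$ computed after replacing record $r$ by a fresh copy. Then $\mathbb EA_r'=0$ and $\mathbb E(A_r')^2\le d$. Hence $\mathbb E(A_r')_+=\mathbb E(A_r')_-\le\sqrt d/2$.

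Both variables are bounded in absolute value by $2d$. Integrating the privacy inequality over their tails gives
$$\mathbb E(A_r)_+\le e^\epsilon\,\mathbb E(A_r')_++2d\delta,\qquad \mathbb E(A_r)_-\ge e^{-\epsilon}\,\mathbb E(A_r')_--2d\delta.$$
Thus $\mathbb EA_r\le2\epsilon\sqrt d+4d\delta$, and
$$\frac{\mathbb E\langle\hat\mu,\mu\rangle}{kd}\le\frac{n\epsilon}{k\sqrt d}+\frac{2n\delta}k\le0.03.\qquad\square$$

**Parts (a) and (b).** Let $k=\lceil k_0\rceil$ and $\kappa=k^{-1/2}$. We use $d$ tasks in $\mathbb R^k$.

For (a), let $d=M$. Attach an independent uniform sign $y$ to each record, and set
$$x=(i,yz),\qquad\phi_j(x)=yz_je_i,\qquad\ell_j(u;y)=|u-\kappa y|.$$
A linear predictor $\theta_j$ incurs loss $|u_{ij}-\kappa z_j|$, where $u_{ij}$ is its $i$-th coordinate.

For (b), let $d=\min\{M,\lfloor\log_2K\rfloor\}$, and set
$$x=i,\qquad y=z,\qquad\phi_j(x)=e_i,\qquad\ell_j(u;y)=|u-\kappa z_j|.$$
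An arbitrary predictor again incurs loss $|u_{ij}-\kappa z_j|$, now with $u_{ij}=h_j(i)$.

In both cases, let $\hat\mu_{ij}$ be $u_{ij}/\kappa$ clipped to $[-1,1]$. The risk on task $j$ is at least $\frac\kappa k\sum_i(1-\hat\mu_{ij}\mu_{ij})$. The unit vector with coordinates $\kappa\,\mathrm{sign}(\mu_{ij})$ has risk $\frac\kappa k\sum_i(1-|\mu_{ij}|)$. By Lemma 2, the expected excess risk, averaged over $j$ and $\mu$, is at least
$$(0.5-0.03)\,\kappa=\Omega\big(\min\{1,\ d^{1/4}/\sqrt{n\epsilon}\}\big).$$
This proves both parts.

**Part (c).** Set
$$d=\min\{\lfloor\tfrac12\log_2K\rfloor,\ n^2\},\qquad G=\min\{\lfloor\tfrac12\log_2M\rfloor,\ \lceil k_0\rceil\}.$$
Let $H\ge4$ be the least power of two with $GH\ge k_0$, and let $k=GH$. Then $H\le200n$ and $k\le400n$. The label is the whole record $y=(i,z)$, and there are $k2^d\le K$ labels. The input $x$ is constant and $\phi=1$, so a predictor is a single number.

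*A family of sign vectors.* Evaluate a uniformly random polynomial of degree at most three at all points of the field $\mathbb F_H$, and convert the traces of the values to signs. This gives a vector $\chi\in\{\pm1\}^H$ with $4$-wise independent uniform coordinates, taking at most $H^4$ values.

For any $w\in\mathbb R^H$ we have $\mathbb E\langle\chi,w\rangle^2=\|w\|^2$ and $\mathbb E\langle\chi,w\rangle^4\le3\|w\|^4$. Hölder's inequality gives $\mathbb E|\langle\chi,w\rangle|\ge\|w\|/\sqrt3$.

Let $\mathcal S\subseteq\{\pm1\}^k$ consist of all concatenations $(\pm\chi,\dots,\pm\chi)$ of $G$ signed copies of one such vector. For $w=(w^1,\dots,w^G)\in\mathbb R^k$,
$$\max_{\psi\in\mathcal S}\langle\psi,w\rangle\ge\sum_{q=1}^G\mathbb E|\langle\chi,w^q\rangle|\ge\frac{\|w\|_1}{\sqrt{3H}}.\tag{14}$$

*The tasks.* For $\psi\in\mathcal S$ and $l\le d$, consider the query $f(y)=\psi_iz_l$. Its mean is $\bar f=\frac1k\sum_i\psi_i\mu_{il}$. For each query and each $\tau$ in the grid of spacing $\zeta=1/(20H)$ on $[-1,1]$, include the loss
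$$\ell(u;y)=\frac{1+c(y)}2|u-1|+\frac{1-c(y)}2|u+1|,\qquad c(y)=\frac{f(y)-\tau}2.$$
It is convex and $1$-Lipschitz. The number of tasks is at most
$$2^GH^4d\,(40H+1)\le\sqrt M\,(200n)^7\le M.$$

*Decoding.* Let $\Xi\ge0$ be the largest excess risk. The risk of a prediction $u\in[-1,1]$ is $1-u(\bar f-\tau)/2$, and clipping a prediction to $[-1,1]$ never increases its risk. Whenever $|\bar f-\tau|>2\Xi$, the prediction must therefore have the sign of $\bar f-\tau$.

Let $\hat f$ be the largest grid point $\tau$ with a positive prediction, or $-1$ if there is none. Then $|\hat f-\bar f|\le2\Xi+\zeta$ for every query.

Choose $\hat\mu\in[-1,1]^{k\times d}$ to minimize the largest discrepancy between its query means and the values $\hat f$. This is post-processing, so $\hat\mu$ is private. The query means under $\hat\mu$ and $\mu$ differ by at most $4\Xi+2\zeta$. Applying (14) to each column gives
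$$\frac1{kd}\sum_{i,l}|\hat\mu_{il}-\mu_{il}|\le\sqrt{3H}\,(4\Xi+2\zeta)\le4\sqrt{3H}\,\Xi+0.1 .$$
By Lemma 2, the left side has expectation at least
$$\frac{\mathbb E\langle\mu-\hat\mu,\mu\rangle}{kd}\ge\frac13-0.03\ge0.3.$$
Hence $\mathbb E\,\Xi\ge1/(35\sqrt H)$.

If $d=n^2$ or $G=\lceil k_0\rceil$, then $H=O(1)$. Otherwise $d=\Theta(\ln K)$ and $G=\Theta(\ln M)$, so
$$H\le\max\{4,\ 2k_0/G\}=O\Big(\max\Big\{1,\ \frac{n\epsilon}{\ln M\sqrt{\ln K}}\Big\}\Big).$$
In either case the claimed bound holds on average over $\mu$, and therefore for some $\mu$. □
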